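# Node-Based Verification with Log-Uniform Weights Approaches the Recovery Limit of Bounded-Degree Sensing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a node-based verification algorithm can come arbitrarily close to the information-theoretic limit of a sparse sensing graph, with no change to the graph. We require i.i.d. edge weights that are log-uniform over a sufficiently wide range, and known bounds $0<a\le b$ on the magnitudes of the nonzero signal entries. On any bounded-degree graph, with high probability over the weights, $O(n)$ arithmetic operations then recover to accuracy $a/2$ as many nonzero entries as can be matched to distinct measurements, up to $\varepsilon n$. For amplitudes of bounded density and fine enough accuracy, no weights and no decoder do essentially better. On random $(d_v,d_c)$-biregular graphs with $3\le d_v<d_c$, the algorithm works at every density below the MAP erasure threshold: from noiseless measurements it finds the whole support in $O(\log n)$ iterations, and its estimates converge geometrically. For $(3,6)$ graphs this threshold is $0.4881$, against $0.2574$ for the SBB verification algorithm and $0.4294$ for a peeling decoder that is told the support. Small bounded noise is tolerated. For fixed $b/a$ the weight range does not depend on $n$, but our constants are very large.

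## I. Introduction

In compressed sensing, a signal $\mathbf v\in\mathbb R^n$ with $k$ nonzero entries is to be recovered from $m$ measurements $\mathbf c=\mathbf G\mathbf v$. One would like a sparse matrix $\mathbf G$, a decoder of nearly linear complexity, and an oversampling ratio $m/k$ close to one.

Verification-based (VB) algorithms [2], [3] meet the first two requirements. Eftekhari, Heidarzadeh, Banihashemi and Lambadaris [1] computed the success thresholds of their node-based versions on random biregular graphs with i.i.d. weights. As an upper benchmark they used the *Genie*, which is told the support and repeatedly solves measurements that contain a single unknown. At $m/n=1/2$ their best algorithm, SBB, handles density $0.2574$ on $(3,6)$ graphs, and the Genie handles $0.4294$. Both numbers fall as the degrees grow.

The usual remedy is to redesign the graph. We show instead that the gap can be closed on the same graphs and within the ensemble of [1], by using the edge weights, to which the VB thresholds are insensitive. We give a node-based algorithm that passes certified intervals. For log-uniform weights of large enough spread, and nonzero magnitudes in a known interval $[a,b]$, we prove the following.

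1. On every bounded-degree graph, and simultaneously for all supports $K$, a constant number of iterations verifies at least $\nu(K)-\varepsilon n$ nonzero entries, where $\nu(K)$ is the matching number of $K$ (Theorem 1). For amplitudes of bounded density and fine enough accuracy, no decoder reaches $\nu(K)+\varepsilon n$, even if it knows $K$ (Theorem 2).
2. On random biregular graphs with $3\le d_v<d_c$, the entire signal is recovered from noiseless measurements at every density below a threshold $\alpha^*$, which is strictly above the Genie's. Above $\alpha^*$, exact recovery of amplitudes that have a density is impossible for all weights and decoders (Theorem 3).
3. On those graphs, a logarithmic weight range polynomial in $1/\varepsilon$ suffices to verify all but a fraction $\varepsilon$ of the entries at density $\alpha^*-\varepsilon$ (Theorem 4).

Here an entry is *verified* when the decoder knows with certainty whether it is zero, and knows its value to within $a/2$. Unlike in [1], nonzero values are in general obtained exactly only in the limit of many iterations.

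The mechanism is as follows. If one neighbor accounts for most of the uncertainty in a measurement, that measurement shrinks the neighbor's interval. The decoder can therefore stall only if, in nearly every measurement still in use, the two largest uncertainties are comparable. With widely spread random weights, each such tie costs one free parameter. Zero entries supply no free parameter, because their intervals collapse as soon as they shrink appreciably. A stalled set thus has about as many nonzero entries as adjacent measurements, or more, and this is also the obstruction to recovery by any method.

Section II gives the model and earlier work. Section III defines the algorithm, and Section IV analyzes it. Section V treats noise and general amplitudes, and Section VI lists thresholds. Two proofs are deferred to the appendices.

## II. Background

### A. Sensing Graphs, Weights and Inputs

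A sensing graph is a simple bipartite graph with $n$ variable nodes $j$ and $m\le n$ check nodes $i$. All degrees are at most $d$, where $d\ge2$. We write $N(\cdot)$ for neighborhoods, and $\nu(S)$ for the size of a largest matching between a set $S$ of variable nodes and the check nodes.

Each edge has an independent *exponent* $w_{ij}$, uniform on $[0,1]$, and the weight
$$G_{ij}=e^{-Tw_{ij}}.$$
Other entries of $\mathbf G$ are zero. We call $T$ the *spread*. On a uniformly random biregular graph this is the ensemble $\mathcal G_f^n(d_v,d_c)$ of [1], with a particular continuous $f$.

A signal with support $K$ is *admissible* if $a\le|v_j|\le b$ for all $j\in K$. The decoder receives $\mathbf c=\mathbf G\mathbf v+\mathbf z$, where the noise is arbitrary subject to $|z_i|\le\sigma$. It knows $\mathbf G,a,b,\sigma$. A support has *density* $\alpha$ if it contains each node independently with probability $\alpha$. Complexity is counted in real arithmetic operations, and "w.h.p." means with probability tending to one as $n\to\infty$.

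### B. Previous Work

Zhang and Pfister [4] showed, for large alphabets, that verification with unbounded lists reaches the erasure peeling threshold, which is the Genie's. Irregular graphs [5] and spatial coupling [6] improve VB thresholds by changing the graph. Coupled dense matrices reach oversampling ratio one when the signal distribution is known [7], [8]. Our $\alpha^*$ is the MAP threshold of the regular LDPC ensemble on the erasure channel [9]. We know of no earlier decoder of nearly linear complexity proved to reach it on uncoupled biregular sensing graphs with unknown support.

Several ingredients have precedents.

- Interval passing was used for nonnegative signals in [10], and combined with verification in [11].
- Unequal column powers are a standard aid to successive decoding [12]. Our weights vary independently from edge to edge. They resemble the shifts of zigzag decoding [13], [14], where the positions of the unknowns are given.
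- For large $T$, our radius updates approximate known iterations for tropical linear systems, whose link with matchings is also known [15], [16].
- Recursion (6) below is a perturbed form of density evolution for coupled codes [17]. Lemma 6 adapts the area argument for such systems [8], [18].

Apart from standard facts, the only external result used in the proofs is the matching formula of [19], stated in Appendix I.

## III. The Algorithm, Its Verification Rules and False Verification

Each variable node holds an estimate $\hat v_j$ and a radius $r_j$, initially $0$ and $b$. An iteration has two half-rounds. In the first, each check node sends the same pair to all its neighbors:
$$\tilde c_i=c_i-\sum_{j\in N(i)}G_{ij}\hat v_j,\qquad s_i=\sigma+\sum_{j\in N(i)}G_{ij}r_j .$$
In the second, each variable node applies two rules and sends its new pair to all its neighbors.

- **Refinement.** Each $i\in N(j)$ proposes the estimate $\hat v_j+\tilde c_i/G_{ij}$ with radius $s_i/G_{ij}-r_j$. Among the proposals and its current pair, the node keeps one of smallest radius.
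- **Verification.** If $r_j<a/2$, the node is verified. If also $|\hat v_j|<a/2$, it is declared zero and its pair is set to $(0,0)$. A verified node with $|\hat v_j|\ge a/2$ is declared nonzero and continues to be refined.

An iteration costs $O(dn)$ operations. When $\sigma=0$ and the other neighbors of $i$ have radius zero, refinement is the degree-one check node rule of [1]. A superscript $(\ell)$ denotes the state after $\ell$ iterations.

**Lemma 1.** *For admissible signals the following hold.*

*(a) Always $|v_j-\hat v_j|\le r_j$, and no declaration is false.*

*(b) Radii never increase, and on every edge*
$$G_{ij}r_j^{(\ell+1)}\le\sigma+\sum_{j'\in N(i)\setminus j}G_{ij'}r_{j'}^{(\ell)}.\tag{1}$$

*(c) The radii depend on $(\mathbf v,\mathbf z)$ only through $K$. Whether $j$ is verified by iteration $\ell$ depends on $K$ only through $K\setminus\{j\}$.*

*Proof.* The error of the proposal from $i$ is
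$$v_j-\hat v_j-\frac{\tilde c_i}{G_{ij}}=-\frac1{G_{ij}}\Big(z_i+\sum_{j'\in N(i)\setminus j}G_{ij'}(v_{j'}-\hat v_{j'})\Big).$$
By induction, its modulus is at most the proposed radius. If $r_j<a/2$, then $|\hat v_j|<a/2$ holds exactly when $v_j=0$. This proves (a), and (b) follows from the refinement rule.

The verification rule therefore sets a radius to zero exactly when it is below $a/2$ and its node is outside $K$. So the radii depend only on $K$. Two supports that differ only at $j$ give the same radii until $j$ is verified, which proves (c). ∎

## IV. Asymptotic Analysis

### A. Levels and Ties

Fix $\eta\in(0,1)$ and assume
$$T\ge 2\eta^{-1}\ln(db/a).\tag{2}$$
The *level* of node $j$ is $p_j=T^{-1}\ln(b/r_j)\in[0,\infty]$. Levels never decrease. Put $R_\sigma=T^{-1}\ln(b/\sigma)$, which is infinite if $\sigma=0$. Since $G_{ij}r_j=be^{-T(p_j+w_{ij})}$, we call $p_j+w_{ij}$ the *edge level*. The right side of (1) has at most $d\le e^{\eta T/2}$ terms, so
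$$p_j^{(\ell+1)}+w_{ij}\ \ge\ \min\Big\{R_\sigma,\ \min_{j'\in N(i)\setminus j}\big(p_{j'}^{(\ell)}+w_{ij'}\big)\Big\}-\frac\eta2 .\tag{3}$$
Condition (2) also gives
$$p_j>\eta\ \Longrightarrow\ j\text{ is verified},\qquad\quad j\notin K\ \Longrightarrow\ p_j\in[0,\eta]\cup\{\infty\}.\tag{4}$$
A check node is *tied* if its two lowest edge levels are finite and differ by at most $\eta$. We first show that slow progress forces ties.

**Lemma 2.** *Let $0\le R\le R_\sigma$ be finite and let $\delta>0$. There are an $\ell\le 2R/(\delta\eta)$ and a set $M$ of fewer than $\delta n$ variable nodes with the following property. After iteration $\ell$, every check node outside $N(M)$ whose lowest edge level is below $R-1$ is tied.*

*Proof.* Let $M_\ell$ consist of the nodes with $p_j^{(\ell)}<R-1$ and $p_j^{(\ell+1)}\ge p_j^{(\ell)}+\eta/2$. The sum $\sum_j\min\{p_j,R\}$ stays in $[0,nR]$ and grows by at least $\eta|M_\ell|/2$ in iteration $\ell+1$. Hence $|M_\ell|<\delta n$ for some $0\le\ell\le2R/(\delta\eta)$. Take $M=M_\ell$.

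Let $i\notin N(M)$ have lowest edge level $s<R-1$, attained at $j$. Since $j\notin M$, the left side of (3) is below $s+\eta/2$. The minimum in (3) is then below $s+\eta$, and $s+\eta<R_\sigma$. So a second edge of $i$ has level below $s+\eta$. ∎

Next we show that random exponents allow few ties. For a positive integer $Q$, set $\eta_Q=(24d^2)^{-Q-1}$.

**Lemma 3.** *Let $\eta=\eta_Q$. With probability at least $1-2^{-n}$, the exponents have the following property. For every $\mathbf y\in\mathbb R^n$, the number of check nodes $i$ with distinct neighbors $j,j'$ satisfying*
$$|(y_j+w_{ij})-(y_{j'}+w_{ij'})|\le\eta$$
*is at most $|\{j:|y_j|>\eta\}|+n/Q$.*

We call such exponents *$Q$-generic*.

*Proof.* Suppose $\mathbf y$ violates the bound, and let $F=\{j:|y_j|>\eta\}$. Put $\bar y_j=0$ outside $F$. On $F$, let $\bar y_j$ be a nearest multiple of $\eta$, reduced modulo $1$. As $1/\eta$ is an integer, there are $\eta^{-|F|}$ possible vectors $\bar{\mathbf y}$ for a given $F$.

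More than $|F|+n/Q$ check nodes have two neighbors for which $(\bar y_j+w_{ij})-(\bar y_{j'}+w_{ij'})$ is within $3\eta$ of an integer. For fixed $\bar{\mathbf y}$, this happens independently at different check nodes, each time with probability at most $\binom d2\,6\eta\le3d^2\eta$. A union bound over $F$, $\bar{\mathbf y}$ and the set of check nodes gives a failure probability of at most
$$\sum_F\eta^{-|F|}\,2^m(3d^2\eta)^{|F|+n/Q}\le 4^n(3d^2)^n(24d^2)^{-n}=2^{-n}.\qquad∎$$

**Lemma 4.** *Let the exponents be $Q$-generic, let (2) hold with $\eta=\eta_Q$, and let $0\le R\le R_\sigma$ be finite. For every admissible signal there are sets $U$ and $F\subseteq U\cap K$ of variable nodes with*
$$|N(U)|\le|F|+3dn/Q$$
*and the following property. For all $\ell\ge2QR/\eta$, the nodes of $F$ are verified after iteration $\ell$, and $p_j^{(\ell)}\ge R-2Q$ for all $j\notin U$.*

*Proof.* Apply Lemma 2 with $\delta=1/Q$, and consider the levels at the iteration it provides. The $Q$ intervals $[R-2t,R-2t+2)$, $1\le t\le Q$, are disjoint. One of them, say $[\lambda,\lambda+2)$, contains the levels of at most $n/Q$ nodes. Call the set of these nodes $M'$, and put
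$$U=\{j:p_j<\lambda\},\qquad F=\{j\in U:p_j>\eta\}.$$
By (4), the nodes of $F$ are nonzero and verified. Nodes outside $U$ have level at least $R-2Q$. Both facts persist in later iterations.

Take $i\in N(U)\setminus N(M\cup M')$. Its lowest edge level is below $\lambda+1\le R-1$, so it is tied. The two nodes in the tie have levels below $\lambda+2$ and are not in $M'$, so both are in $U$. Apply Lemma 3 with $y_j=p_j$ on $U$ and $y_j=0$ elsewhere. It shows that there are at most $|F|+n/Q$ such check nodes. Finally, $|N(M\cup M')|\le2dn/Q$. ∎

### B. Arbitrary Sensing Graphs

**Theorem 1.** *For $d\ge2$ and $0<\varepsilon<1$ there is a constant $C=d^{O(d/\varepsilon)}$ with the following property. Take any sensing graph with degrees at most $d$, and let $T\ge C\ln(db/a)$ and $\sigma\le be^{-CT}$. With probability at least $1-2^{-n}$ over the exponents, for every admissible signal, at least $\nu(K)-\varepsilon n$ nonzero entries are verified after $C$ iterations.*

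*Proof.* Take $Q=\lceil3d/\varepsilon\rceil$, $R=2Q+1$ and $C=2QR/\eta_Q$, and apply Lemmas 3 and 4. Nodes outside $U$ have level at least $1$. Thus $K\setminus U$ and $F$ are disjoint sets of verified nonzero nodes. A matching covers at most $|N(U)|$ nodes of $U$, so
$$\nu(K)\le|K\setminus U|+|N(U)|\le|K\setminus U|+|F|+\varepsilon n.\qquad∎$$

Zero entries are covered too when the support has density $\alpha\in(0,1)$. By Lemma 1(c), the event that $j$ is unverified is independent of the event $j\in K$. So the expected total number of unverified nodes is at most $\big(\mathbb E[|K|-\nu(K)]+\varepsilon n\big)/\alpha$.

The parameter $a$ may be taken smaller than the true lower bound on the magnitudes. Theorem 1 therefore gives any prescribed accuracy, with the same number of iterations and a larger spread. For fine accuracy it is optimal.

**Theorem 2.** *Fix a sensing graph, arbitrary weights and a support $K$. Let the nonzero entries be independent, with densities bounded by $\varphi$ and supported in $[-b,b]$. Let $\varepsilon>0$ and $0<\gamma\le b(16b\varphi)^{-1/\varepsilon}$. For any decoder, even one given $K$ and noiseless measurements, the probability of estimating at least $\nu(K)+\varepsilon n$ nonzero entries to within $\gamma$ is at most $2^{-n}$.*

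*Proof.* Fix $S\subseteq K$ of size $s\ge\nu(K)+\varepsilon n$. Condition on the entries outside $S$ and on any randomness of the decoder. The column submatrix $\mathbf G_S$ has rank $\rho\le\nu(K)$, because a nonzero minor contains a matching.

Choose $J\subseteq S$ of size $\rho$ whose columns span the largest $\rho$-dimensional volume. Then $\mathbf G_S=\mathbf G_J\Gamma$, where $\Gamma$ is the identity on the columns $J$ and all its $\rho\times\rho$ minors have modulus at most one. The measurements are a function of $\Gamma\mathbf v_S$. This vector lies in the zonotope $\Gamma[-b,b]^s$, whose volume is $(2b)^\rho$ times the sum of the moduli of those minors. The volume is thus at most $2^s(2b)^\rho$.

The map $\mathbf v_S\mapsto(\Gamma\mathbf v_S,\mathbf v_{S\setminus J})$ preserves volume. If all entries in $S$ are estimated to within $\gamma$, its second component lies in a cube of side $2\gamma$ determined by the first. Since $2b\varphi\ge1$, this has probability at most
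$$\varphi^s2^s(2b)^\rho(2\gamma)^{s-\rho}=(4b\varphi)^s(\gamma/b)^{s-\rho}\le4^{-n}.$$
Sum over the at most $2^n$ sets $S$. ∎

### C. The Threshold of Biregular Graphs

From now on the graph is uniformly random among simple $(d_v,d_c)$-biregular graphs, with $3\le d_v<d_c=d$, and the support has density $\alpha$. Define $\psi(x)=1-(1-x)^{d_c-1}$ and
$$B(x)=d_v\int_0^xs\,\psi'(s)\,ds=\frac{d_v}{d_c}\Big(1-(1-x)^{d_c}-d_cx(1-x)^{d_c-1}\Big),$$
$$\alpha^*=\min_{0<x\le1}\frac{B(x)}{\psi(x)^{d_v}}.\tag{5}$$
The ratio diverges as $x\to0$, so the minimum exists. Taking $x=1$ gives $\alpha^*\le d_v/d_c<1$.

The Genie's threshold is the peeling threshold $\alpha_G=\inf_x x/\psi(x)^{d_v-1}$. The derivative of $\alpha\psi^{d_v}-B$ is $d_v\psi'(x)\big(\alpha\psi(x)^{d_v-1}-x\big)$. At $\alpha=\alpha_G$ it is negative on $[0,1]$ except at finitely many points. Hence $\alpha^*>\alpha_G$.

**Theorem 3.** *(a) For $\alpha<\alpha^*$ there is a constant $C=C(d_v,d_c,\alpha)$ such that the following holds w.h.p. over the graph, the exponents and the support. Let $T\ge C\ln(d_cb/a)$, where $a,b,T,\sigma$ may depend on $n$. For all admissible amplitudes, all $\ell\ge0$ and all $\theta\in(0,1]$, fewer than $\theta n$ nodes have*
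$$r_j^{(\ell)}>(e/\theta)^{CT}\max\{\sigma,\ be^{-T\ell/C}\}.$$
*In particular, if $\sigma=0$, every node is verified after $O(\log n)$ iterations, and*
$$\|\hat{\mathbf v}^{(\ell)}-\mathbf v\|_\infty\le b\,(en)^{CT}e^{-T\ell/C}.$$

*(b) Let $\alpha>\alpha^*$, and let the nonzero entries be i.i.d. with a density. For any weights independent of these entries and any decoder, the probability of exact recovery tends to zero.*

We need three properties of the graph, proved in Appendix I. A node of a set $U$ has a *private check* if one of its check nodes has no other neighbor in $U$.

**Lemma 5.** *(a) There is $\zeta\in(0,1)$ such that w.h.p., in every set $U$ of at most $\zeta n$ variable nodes, at least $|U|/(2d_v)$ nodes have a private check.*

*(b) For $\alpha<\alpha^*$ and $\zeta>0$ there is $\kappa>0$ such that w.h.p. every set $U$ of at least $\zeta n$ variable nodes satisfies $|N(U)|\ge|U\cap K|+\kappa n$.*

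*(c) For $\alpha>\alpha^*$, w.h.p. $\nu(K)<|K|$.*

*Proof of Theorem 3.* (a) Take $\zeta$ and $\kappa$ from Lemma 5. Fix an integer $Q>3d/\kappa$, and put $C=2Q/\eta_Q$. W.h.p. the exponents are $Q$-generic and the conclusions of Lemma 5(a,b) hold.

Put $t=\lceil2d_v\ln(1/\theta)\rceil$ and $R=\min\{R_\sigma,(\ell-t)/C\}$. We claim that fewer than $\theta n$ nodes have $p_j^{(\ell)}<R-2Q-2t$. This is trivial if $R<0$. Otherwise define
$$S_u=\{j:\ p_j^{(\ell-t+u)}<R-2Q-2u\},\qquad 0\le u\le t.$$
These sets decrease with $u$. By Lemma 4, $S_0$ lies in a set $U$ with $|N(U)|<|U\cap K|+\kappa n$. So $|S_0|<\zeta n$ by Lemma 5(b).

If $j\in S_u$ has a private check, (3) shows that its next level is at least $R-2Q-2u-2$, so $j\notin S_{u+1}$. Lemma 5(a) now gives $|S_t|<ne^{-t/(2d_v)}\le\theta n$, which is the claim.

We have $2Q+3t\le(2Q+6d_v)\ln(e/\theta)\le C\ln(e/\theta)$. Therefore
$$R-2Q-2t\ge\min\{R_\sigma,\ell/C\}-C\ln(e/\theta).$$
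Converting levels to radii gives the stated bound. With $\theta=1/n$ it holds for every node. If $\sigma=0$ and $\ell\ge C^2\ln(en)+C$, all radii are at most $be^{-T}<a/2$.

(b) By Lemma 5(c), w.h.p. $\mathbf G_K$ has a nonzero kernel vector. The set of correctly decoded amplitude vectors meets each line in that direction at most once, so it has measure zero. ∎

### D. Density Evolution over Levels

The union bound in Lemma 3 makes the spread exponential in $Q$. On biregular graphs, a polynomial spread suffices to verify almost all nodes.

**Theorem 4.** *There is $C=C(d_v,d_c)$ such that the following holds for $0<\varepsilon<\alpha^*$ and $\alpha\le\alpha^*-\varepsilon$. Suppose that the amplitudes are admissible and*
$$T\ge C\varepsilon^{-48}\ln(d_cb/a),\qquad\sigma\le b\exp(-C\varepsilon^{-6}T).$$
*After a number of iterations that depends only on $d_v,d_c,\varepsilon$, the expected fraction of unverified nodes is at most $\varepsilon+o(1)$.*

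The exponents of $\varepsilon$ are not optimized. The proof, in Appendix II, uses the following recursion for functions on $\mathbb R$, with a small parameter $\xi\le1-\alpha$:
$$\begin{aligned}
X_0(t)&=\xi+\alpha\mathbf 1_{t\ge0}, &\bar X_\ell(s)&=\int_0^1X_\ell(s-w)\,dw,\\
Y_\ell(t)&=\int_0^1\psi(\bar X_\ell(t+w))\,dw,\quad &X_{\ell+1}(t)&=\xi+\alpha Y_\ell(t)^{d_v-1}\mathbf 1_{t\ge0}.
\end{aligned}\tag{6}$$
For $\xi=0$ this is the continuum form of density evolution for a spatially coupled erasure code. The level plays the role of position, and the bound $|v_j|\le b$ plays the role of the terminated boundary. This explains why the threshold saturates although the graph is not coupled.

## V. Noisy Measurements and General Amplitudes

The algorithm makes no equality tests, and by Lemma 1 bounded noise never causes a false verification. For $\sigma>0$ and enough iterations, Theorem 3(a) bounds the error by $(e/\theta)^{CT}\sigma$ on all but a fraction $\theta$ of the entries. For fixed $T$ and $\theta$, this factor does not depend on $n$. The whole support is found if $\sigma\le be^{-T}(en)^{-CT}$.

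Gaussian amplitudes, as simulated in [1], are w.h.p. admissible with $a=n^{-2}$ and $b=n$. Theorem 3(a) then applies with $T=O(\log n)$, so the weights have polynomial range. A fixed spread still gives approximate recovery for any amplitude distribution, although some declarations may then be false.

**Corollary 1.** *Let the nonzero entries be i.i.d. from any distribution $g$ with no atom at zero. Let $\sigma=0$, $0<\varepsilon<1$ and $\gamma>0$. There are $a,b,T,\ell$, depending only on $g,d,\varepsilon,\gamma$, with the following property. On any sensing graph with degrees at most $d$, with probability at least $1-2^{-n}$ over the exponents, for every $K$, the expected number of nonzero entries estimated to within $\gamma$ after $\ell$ iterations is at least $\nu(K)-2\varepsilon n$.*

*Proof.* Take $\ell=C$ from Theorem 1, which does not depend on $a$ or $b$. Changing one signal entry affects at most $d^{2\ell+1}$ estimates after $\ell$ iterations. Choose $a\le\gamma$ and $b$ so that $g$ gives mass at most $\varepsilon d^{-2\ell-1}$ to magnitudes outside $[a,b]$, and put $T=C\ln(db/a)$. Replace each nonzero entry of such a magnitude by $a$. Theorem 1 applies to the new signal, and in expectation at most $\varepsilon n$ estimates have changed. ∎

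## VI. Numerical Results

Table I compares (5), rounded down to four decimals, with the thresholds reported in [1]. The last column is the limiting oversampling ratio $d_v/(d_c\alpha^*)$.

**Table I.** Success thresholds on biregular graphs.

| $(d_v,d_c)$ | SBB [1] | Genie [1] | $\alpha^*$ | Oversampling ratio |
|---|---|---|---|---|
| (3,4) | 0.4488 | 0.6474 | 0.7460 | 1.005 |
| (5,6) | 0.3892 | 0.5509 | 0.8333 | 1.000 |
| (3,6) | 0.2574 | 0.4294 | 0.4881 | 1.024 |
| (4,8) | 0.2394 | 0.3834 | 0.4977 | 1.005 |
| (5,10) | 0.2179 | 0.3415 | 0.4994 | 1.001 |
| (8,16) | 0.1703 | 0.2568 | 0.4999 | 1.000 |

At compression ratio $1/2$, larger degrees now help, which reverses the trend found in [1]. Each $\alpha^*$ is approached as the spread grows. We report no finite-length simulations, and the spreads in our proofs are far too large for practice. The smallest spread that exceeds the Genie's threshold remains to be determined.

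## Appendix I. Expansion and Matchings in Biregular Graphs

*Proof of Lemma 5(a).* We may use the configuration model, which is simple with probability bounded away from zero. Expose the $d_vs$ edges of a set $U$ of size $s\le n/(2d_c)$ one at a time. Each reaches an already visited check node with probability at most $2d_cs/n$. The probability that some $U$ of size $s$ has $|N(U)|<(d_v-5/4)s$ is therefore at most
$$\binom ns2^{d_vs}(2d_cs/n)^{5s/4}\le\big(C_1(s/n)^{1/4}\big)^s,$$
where $C_1$ depends only on the degrees. For small $\zeta$, the sum over $1\le s\le\zeta n$ tends to zero.

Outside this event, at least $2|N(U)|-d_vs\ge s/2$ check nodes have exactly one neighbor in $U$. They belong to at least $s/(2d_v)$ nodes of $U$. ∎

For the other two parts we use the following result.

**Fact 1 (Bordenave, Lelarge and Salez [19]).** *Suppose a sequence of finite bipartite graphs converges locally to the unimodular two-type Galton–Watson tree whose variable and check degrees have generating functions $D_v$ and $D_c$, with finite positive means. Then the fraction of variable nodes left uncovered by a maximum matching converges to*
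$$\max_{0\le t\le1}\left[D_v\Big(1-\frac{D_c'(1-t)}{D_c'(1)}\Big)-\frac{D_v'(1)}{D_c'(1)}\big(1-D_c(1-t)-tD_c'(1-t)\big)\right].$$

In the random biregular graph, keep each variable node with probability $\beta$ and delete each check node with probability $\xi$, independently. The result converges locally, in probability, to such a tree with $D_v(s)=(\xi+(1-\xi)s)^{d_v}$ and $D_c(s)=(1-\beta+\beta s)^{d_c}$. Substitute $x=\beta t$. The number of uncovered variable nodes, divided by $n$, converges in probability to
$$\max_{0\le x\le\beta}\Phi_{\beta,\xi}(x),\qquad\Phi_{\beta,\xi}=\beta\big(\psi+\xi(1-\psi)\big)^{d_v}-(1-\xi)B.\tag{7}$$

*Proof of Lemma 5(b).* Fix $\beta\in(\alpha,\alpha^*)$ and put $\pi=(\beta-\alpha)/(1-\alpha)$. Then $\Phi_{\beta,0}(0)=0$, $\Phi_{\beta,0}<0$ on $(0,1]$, and
$$\Phi_{\beta,\xi}\le\Phi_{\beta,0}+\xi\big[d_v(\psi+\xi)^{d_v-1}+B\big].$$
For some $x_0>0$ and all small $\xi$, the bracket is at most $\zeta/4$ on $[0,x_0]$. For small $\xi$, we also have $\Phi_{\beta,\xi}<0$ on $[x_0,1]$. So we can fix $\xi\in(0,\pi]$ with $\max\Phi_{\beta,\xi}\le\xi\zeta/4$. Set $\kappa=\xi\zeta/2$.

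If a set $U$ violating the conclusion exists, choose one as a function of the graph and $K$. Now add each node outside $K$ to the support with probability $\pi$, and delete each check node with probability $\xi$. The enlarged support has density $\beta$. With conditional probability tending to one, its nodes in $U$ outnumber the surviving check nodes of $N(U)$ by at least
$$|U\cap K|+\pi|U\setminus K|-(1-\xi)|N(U)|-o(n)\ \ge\ \xi|U|-\kappa n-o(n)\ \ge\ \xi\zeta n/2-o(n).$$
Every matching leaves at least that many nodes uncovered. By (7) this has probability tending to zero, and hence so does the existence of $U$. ∎

*Proof of Lemma 5(c).* For $\alpha>\alpha^*$, the function $\Phi_{\alpha,0}$ is positive somewhere in $[0,1]$. Its derivative $d_v\psi'(x)(\alpha\psi(x)^{d_v-1}-x)$ is nonpositive for $x\ge\alpha$. So its maximum over $[0,\alpha]$ is positive, and (7) applies. ∎

## Appendix II. Details of the Density Evolution Analysis

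Throughout this appendix, implied constants depend only on $d_v$ and $d_c$.

### A. Decay of the Recursion

**Lemma 6.** *Let $\alpha\le\alpha^*-\varepsilon$. Let $W$ be an integer larger than a constant depending on the degrees, let $L=W^2$, and let $0\le\xi\le2/L$. Then $X_L(2)=O\big((\varepsilon W)^{-1/2}\big)$.*

*Proof.* By induction, $X_\ell(t)\in[0,1]$ is nondecreasing in $t$ and nonincreasing in $\ell$, and equals $\xi$ for $t<0$. Choose $\ell<L$ with $\int_0^W(X_\ell-X_{\ell+1})\le1/W$, and write $X,\bar X,Y$ for the functions at step $\ell$. Choose $u\in[2,W]$ with $X(u+1)-X(u-1)=O(1/W)$. Put $x=X(u)$, so that $x\ge X_L(2)$.

Let $H=\psi(\bar X)$. Then $H=\psi(x)+O(1/W)$ on $[u,u+1]$, and $Y(u)=\psi(x)+O(1/W)$. Also $Y'(t)=H(t+1)-H(t)\in[0,1]$, and $\bar X'(s)=X(s)-X(s-1)$ almost everywhere. Therefore
$$\begin{aligned}
\int_{-1}^uXY'&=\int_u^{u+1}X(s-1)H(s)\,ds-\int_0^u\bar X'H-\int_{-1}^0XH\\
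&=x\psi(x)-\int_0^x\psi+O(1/W)\ =\ B(x)/d_v+O(1/W).
\end{aligned}$$
On the other hand, $X\le\xi+\alpha Y^{d_v-1}+(X_\ell-X_{\ell+1})$. So the same integral is at most $\alpha\psi(x)^{d_v}/d_v+O(1/W)$.

Thus $B(x)-\alpha\psi(x)^{d_v}\le O(1/W)$. By (5), the left side is at least $\varepsilon B(x)\ge\varepsilon(d_v/d_c)x^2$. ∎

### B. Proof of Theorem 4

*Parameters.* By Lemma 6, we can choose $L=\Theta(\varepsilon^{-6})$ so that, for all $\xi\le2/L$,
$$Y_L(1)+\xi\le d_cX_L(2)+\xi\le\varepsilon/2.\tag{8}$$
Each $\bar X_\ell(s)$ is a nondecreasing polynomial function of $\xi\in[0,2/L]$ with values in $[0,1]$. Averaging over $\xi\in[1/L,2/L]$, we can fix $\xi$ in this interval with
$$\sum_{\ell=0}^L\int_0^{L+1}\partial_\xi\bar X_\ell(s)\,ds\le L(L+1)^2.\tag{9}$$
Put $R=2L+4$ and $\eta=c_0L^{-8}$, for a small constant $c_0$. The hypotheses of the theorem give (2) and $R\le R_\sigma$.

*Stalled assignments on trees.* The decoder's messages are not extrinsic, so we do not track them. We bound instead the set of levels at which a subtree can stall.

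A tree of depth $0$ is one variable node. A tree of depth $\ell+1$ is a variable node with $d_v-1$ child checks, each attached to $d_c-1$ trees of depth $\ell$. Exponents and membership in $K$ are independent, as in the graph. An assignment of levels in $[0,\infty]$ is *stalled* if zero nodes have levels in $[0,\eta]\cup\{\infty\}$, and every check with lowest edge level below $R-1$ is tied.

For $\ell\le L$, we construct from a tree of depth $\ell$ and independent auxiliary randomness an *endpoint* $q\in[-\infty,\infty]$ and a finite set of *points* $P\subset[0,\ell]$, such that:

1. $\Pr[q\le t]=X_\ell(t)$ for all real $t$.
2. For an independent exponent $w$, the expected density of the points of $P+w$ is at most $\partial_\xi\bar X_\ell$.
3. In every stalled assignment whose root has level $p\le2(L-\ell)+3$, the number $p$ is within $(\ell+1)\eta$ of $P\cup[q,\infty)$.

Property 2 and (9) give $\mathbb E|P|=O(L^3)$. It suffices to prove property 1 with "$\le$". Indeed, a monotone coupling then lowers $q$ to obtain equality, and this preserves properties 2 and 3.

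At depth $0$, take $(q,P)=(0,\emptyset)$ for a nonzero root and $(\infty,\{0\})$ for a zero root. All three properties hold.

*Inductive construction.* Let $j$ be the root at depth $\ell+1$, and let $i$ be a child check. Shift the endpoint and points of each child $j'$ of $i$ by $w_{ij'}$. Keep the smallest endpoint, and keep each point that is below the endpoints of all the other children. Then shift by $-w_{ij}$, and call the result $(q_i,P_i)$. Discarded points lie in the retained half-line.

The children are independent, and $\psi'(x)=(d_c-1)(1-x)^{d_c-2}$. Hence $\Pr[q_i\le t]=Y_\ell(t)$, and the points of $P_i$ have expected density at most $\partial_\xi Y_\ell$.

Say that a *collision* occurs if one of the following pairs is within distance $3(L+1)\eta$:

- shifted points of two different children of one check;
- a point of some $P_i$ and the number $0$;
- a point of some $P_i$ and a point or endpoint of another child check of $j$.

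The expected number of such pairs is $O(L^6)$. Each difference contains an independent uniform exponent, so a collision has probability $O(L^7\eta)$. For small $c_0$, this is at most $1/L\le\xi$.

For a zero root, take $(q,P)=(\infty,\{0\})$. For a nonzero root, take $q=\max\{0,\max_iq_i\}$, and put $t\in P_i$ into $P$ if $t\ge0$ and $t\ge q_{i'}$ for all $i'\ne i$. In either case, reset $q=-\infty$ if there is a collision.

Then $\Pr[q\le t]\le\xi+\alpha Y_\ell(t)^{d_v-1}\mathbf 1_{t\ge0}$, which gives property 1. The points from a nonzero root have expected density at most
$$\alpha(d_v-1)Y_\ell^{d_v-2}\,\partial_\xi Y_\ell\,\mathbf 1_{t\ge0}=\partial_\xi X_{\ell+1}-1.$$
After the shift by $w$, the point from a zero root adds density at most $1$. This gives property 2.

*Property 3.* Assume that there is no collision, since otherwise there is nothing to prove. Take a stalled assignment with root level $p\le2(L-\ell)+1$, and put $\eta'=(\ell+2)\eta$. We first show that
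$$p\text{ is within }\eta'\text{ of }P_i\cup[q_i,\infty)\text{ for every child check }i.\tag{10}$$
The check $i$ is tied, because $p+w_{ij}<R-1$. Any child in the tie has level at most $p+2$, so property 3 applies to it. If $j$ is in the tie, (10) follows at once.

Otherwise two children are tied, with edge levels at most $p+w_{ij}$. They cannot both be within $(\ell+1)\eta$ of their point sets, since that would be a collision. So one of them is within $(\ell+1)\eta$ of its half-line. This gives $p\ge q_i-\eta'$, and (10) holds.

For a zero root, $p\le\eta$ and property 3 is clear. For a nonzero root, it holds if $p\ge q_i-\eta'$ for all $i$. Otherwise $p$ is within $\eta'$ of a point $t$ of some $P_i$. If $t<0$, then $|t|\le\eta'$, which is a collision. If $t<q_{i'}$ for some $i'\ne i$, then (10) places $t$ within $2\eta'$ of $q_{i'}$ or of a point of $P_{i'}$, which is again a collision. Hence $t\in P$, and the induction is complete.

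*Conclusion.* The collision bound and (10) also hold for $\ell=L$. So if the root of a tree of depth $L+1$ has level at most $\eta$ in some stalled assignment, then either there is a collision or its first child check has $q_i\le1$. By (8), this has probability at most $\varepsilon/2$.

Let $\Lambda=d^{2L+3}$, which bounds the number of variable nodes within distance $2L+2$ of a given one. Apply Lemma 2 with $\delta=\varepsilon/(2\Lambda)$. At the iteration it provides, all but $\varepsilon n/2$ nodes have no member of $M$ within that distance. In expectation, all but $o(n)$ nodes have a tree as their neighborhood of that radius.

For a node with both properties, the decoder's levels form a stalled assignment on a tree of depth $L+1$ rooted at it. By (4), the expected fraction of unverified nodes is therefore at most $\varepsilon+o(1)$, at that iteration and at all later ones. The iteration is at most $2R/(\delta\eta)$, which depends only on $d_v$, $d_c$ and $\varepsilon$. ∎
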